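# SHARP CONVERGENCE CONDITIONS FOR AN INEXACT REGULARIZED PROXIMAL NEWTON-TYPE METHOD WITH DC REGULARIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Wu and Li proposed an inexact proximal Newton-type method for minimizing $f+g_1-g_2$, with $f$ smooth and $g_1,g_2$ convex, whose regularization vanishes like the $\rho$th power of a residual. We show that its global convergence theorem fails as stated, because a unit-step test permits cycling. We then analyze the method without that test, for objectives bounded below. With bounded Hessian approximations and a $\beta$-Hölder gradient, we find the exact worst-case complexity exponents. If also $g_1$ is Lipschitz on bounded subsets of its domain and a residual Łojasiewicz inequality holds with exponent $\theta$, bounded runs are guaranteed to converge if and only if $\rho<\min\{\beta/(1+\beta),\,1/\theta-1,\,\varrho\}$, where $\varrho$ is the exponent in the inexactness rule. A safeguard removes these restrictions. With it, for definable data with $f$ merely continuously differentiable and arbitrary positive semidefinite approximations, every run with an accumulation point has finite length and converges to a critical point.

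**Key words:** *DC optimization, proximal Newton-type method, global convergence, Łojasiewicz inequality, worst-case complexity*

**Mathematics Subject Classification:** *90C26, 49M15, 65K05*

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g_1(x)-g_2(x),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $g_1$ is closed, proper and convex, and $g_2$ is finite and convex. Regression and classification with the SCAD, MCP, log-sum or capped $\ell_1$ penalty are standard instances.

A proximal Newton-type method linearizes $g_2$, replaces $f$ by a quadratic model with matrix $H_k$, and solves the resulting convex problem approximately. Liu and Takeda [11] and Nakayama et al. [13] keep $H_k$ uniformly positive definite. For convex problems, Yue et al. [17] and Mordukhovich et al. [12] let the regularization vanish like the $\rho$th power of a residual. This allows superlinear convergence to degenerate solutions; see also Lee and Wright [8].

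Zhu, Wu and Li [18] carried this idea over to (1.1) in a method called IRP. Their main result [18, Theorem 2.5] assumes that $f\in C^2$ has a Lipschitz gradient, that $F$ is bounded below, and that the Hessian approximations are bounded and positive semidefinite. It asserts that the residuals have lower limit zero and that the accumulation points of a bounded run are critical. They leave open the convergence rate, which they expect to be linear, and the treatment of less smooth $f$.

Convergence of the whole sequence is less well understood. For $g_2=0$ and $f\in C^2$, Liu, Pan, Wu and Yang [9] prove it under the Kurdyka–Łojasiewicz (KL) property when $\rho=0$. For $\rho>0$ they require error bounds, one of them relative to second-order stationary points. Vom Dahl and Kanzow [3] also use an error bound for their rates. Among first-order methods for nonsmooth problems, the KL analysis in [10] covers nonsmooth $g_2$ but needs a Lipschitz gradient, and that in [5] needs a locally Lipschitz gradient.

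Our contributions are as follows. Throughout, $F$ is bounded below.

1. We give a counterexample to both assertions of [18, Theorem 2.5], with smooth data, exact Hessians and exact subproblem solutions (Example 3.1).

2. We delete the step responsible for the failure (Algorithm 1). For bounded Hessian approximations, all accumulation points are then critical even if $f$ is only $C^1$. For Hölder continuous $\nabla f$ we determine the worst-case complexity exponents. In the Lipschitz case they are $2+2\rho$ for inexact and $2+\rho$ for exact solves (Theorems 2.8 and 3.2).

3. Assuming also a residual Łojasiewicz inequality and Lipschitz continuity of $g_1$ on bounded subsets of its domain, we find the exact range of $\rho$ in which bounded runs of Algorithm 1 must converge (Theorems 2.8 and 3.3).

4. We add a safeguard (Algorithm 2) that gives finite length for every run with an accumulation point when the data are definable. It needs no Lipschitz or Hölder condition, no bound on the Hessian approximations, and no further restriction on $\rho$. With a Lipschitz gradient and exponent $1/2$, the objective values converge linearly (Theorem 2.9). Without the safeguard, convergence can be sublinear near a nondegenerate minimizer.

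To our knowledge, items 3 and 4 are the first results of their kind for (1.1) with vanishing regularization and with $f$ merely $C^1$, respectively.

Section 2 contains the algorithms and the convergence theorems, Section 3 the examples, and Section 4 some concluding remarks.

## 2 The Algorithms and Their Convergence

We use the usual notion of criticality for DC problems.

**Definition 2.1.** A point $x^*$ is *critical* for (1.1) if $0\in\nabla f(x^*)+\partial g_1(x^*)-\partial g_2(x^*)$.

Fix a selection $\xi(x)\in\partial g_2(x)$. This loses no generality, since our algorithms never visit a point twice. For $x\in\operatorname{dom}g_1$ put

$$\zeta(x):=\nabla f(x)-\xi(x),\qquad p(x):=\operatorname{Prox}_{g_1}(x-\zeta(x)),\qquad G(x):=x-p(x),$$

$$W(x):=f(x)-g_2(x)+\zeta(x)^T(p(x)-x)+g_1(p(x)),\qquad \Delta(x):=F(x)-W(x).$$

If $G(x)=0$, then $x$ is critical. When $g_2=0$, the function $W+\frac12\|G\|^2$ is the forward–backward envelope [14] with unit step.

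Write $\xi_k,\zeta_k,p_k,G_k,\Delta_k$ for the values at $x_k$. The models of [18] are

$$l_k(x):=f(x_k)-g_2(x_k)+\zeta_k^T(x-x_k)+g_1(x),\qquad q_k(x):=l_k(x)+\tfrac12(x-x_k)^TH_k(x-x_k),$$

where

$$H_k:=B_k+\alpha_kI,\qquad B_k\in\mathcal S^n_+,\qquad \alpha_k:=\min\{\bar\alpha,c\|G_k\|^\rho\}.\tag{2.1}$$

For a trial point $\hat x_k$, set $d_k:=\hat x_k-x_k$ and $e_k:=\hat x_k-\operatorname{Prox}_{g_1}(\hat x_k-\zeta_k-H_kd_k)$. The inexactness rule of [18] is

$$\|e_k\|\le\nu\min\{1,\|G_k\|^\varrho\}\|G_k\|,\qquad q_k(\hat x_k)\le q_k(x_k),\tag{2.2}$$

with $\nu\in[0,1)$ and $\varrho>0$. The choice $\nu=0$ means exact solves, and in that case we set $\varrho:=\infty$.

**Assumption 2.1.** The function $F$ is bounded below.

**Assumption 2.2.** There are $L>0$ and $\beta\in(0,1]$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\beta$ for all $x,y$.

The first assumption is always in force. The second is used only where stated. Our first algorithm is IRP with its unit-step test (Step 4 in [18]) deleted.

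---

**Algorithm 1** IRP with a line search at every iteration

**Initialization:** Choose $x_0\in\operatorname{dom}g_1$, $\mu\in(0,1/2)$, $\gamma\in(0,1)$, $\bar\alpha,c>0$, $\rho\in(0,1]$, and $\nu,\varrho$ as above. For $k=0,1,\dots$:

1. Stop if $G_k=0$. Otherwise choose $B_k\in\mathcal S^n_+$ and form $H_k$ by (2.1).
2. Find $\hat x_k$ satisfying (2.2).
3. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$F(x_k+td_k)\le F(x_k)-\mu\alpha_kt\|d_k\|^2.\tag{2.3}$$
4. Set $x_{k+1}:=x_k+t_kd_k$.

---

**Algorithm 2** Safeguarded IRP

Choose also a summable sequence $\vartheta_k\ge0$, and replace Step 4 of Algorithm 1 by:

4. Let $s_k$ be the largest $s\in\{1,\gamma,\gamma^2,\dots\}$ with
$$F(x_k-sG_k)\le F(x_k)-\mu s\Delta_k.\tag{2.4}$$
5. Put $y_k:=x_k+t_kd_k$. Set $x_{k+1}:=y_k$ if
$$F(y_k)\le F(x_k-s_kG_k)\quad\text{and}\quad\|y_k-x_k\|\le\vartheta_k+\frac{F(x_k)-F(y_k)}{\mu\sqrt{\Delta_k}}.$$
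Otherwise set $x_{k+1}:=x_k-s_kG_k$.

---

Rule (2.4) is that of Tseng and Yun [15]. Falling back on a proximal gradient step is a familiar globalization device; see, e.g., [6]. Here it costs only function values, because $G_k$ is already known.

We consider only infinite runs, and write

$$D_k:=l_k(x_k)-l_k(\hat x_k),\qquad\delta_k:=F(x_k)-F(x_{k+1}),\qquad\Phi_k:=F(x_k)-\lim_{j\to\infty}F(x_j).$$

The symbols $\lesssim$ and $\gtrsim$ hide positive constants independent of $k$ and of the tolerance $\varepsilon$. A run has *finite length* if $\sum_k\|x_{k+1}-x_k\|<\infty$.

**Definition 2.2.** Problem (1.1), with the selection $\xi$, has *exponent* $\theta\in[1/2,1)$ if for every bounded $X\subset\operatorname{dom}g_1$ and every $F^*\ge\inf F$ there are $K,\eta>0$ such that

$$W(x)-F^*\le K\|G(x)\|^{1/\theta}\quad\text{for all }x\in X\text{ with }W(x)<F^*+\eta.$$

**Remark 2.3.** Let Assumption 2.2 hold with $\beta=1$, and let $\Psi(x,\xi):=f(x)+g_1(x)-\xi^Tx+g_2^*(\xi)$ be the primal–dual potential (cf. [10]), which reduces to $F$ when $g_2=0$. If $\Psi$ has KL exponent $\theta$, then the problem has exponent $\theta$ for every selection.

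Indeed, $|\Psi(p,\xi)-W|\le L\|G\|^2$ and $(\nabla f(p)-\nabla f(x)+G,\;G)\in\partial\Psi(p,\xi)$. If the claim failed, there would be points $x^j\in X$ with $j\|G(x^j)\|^{1/\theta}<W(x^j)-F^*<1/j$. Since $\Psi$ is a smooth function plus a closed convex one, and the above subgradients tend to zero, $\Psi=F^*$ at any accumulation point of $(p(x^j),\xi(x^j))$. The KL inequality at that point gives a contradiction.

We need four lemmas. The monotonicity argument in the first comes from [12, 18].

**Lemma 2.4.** *Let $h_k:=1+\|H_k\|$. Then*

$$\Delta_k\ge\|G_k\|^2,\qquad D_k\ge\tfrac12\alpha_k\|d_k\|^2,\qquad\frac{1-\nu}{h_k}\|G_k\|\le\|d_k\|\le\frac{2h_k}{\alpha_k}\|G_k\|,\tag{2.5}$$

$$\Delta_k\le D_k+l_k(\hat x_k)-l_k(\hat x_k-e_k)+\|e_k\|(\|d_k\|+2\|G_k\|)+h_k\|G_k\|^2.\tag{2.6}$$

*If $\nu=0$, then also $D_k\ge\|G_k\|^2/(2h_k)$.*

*Proof.* We drop the index $k$. The definition of the proximal mapping gives

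$$G\in\partial l(p),\qquad e-Hd\in\partial l(\hat x-e).$$

Hence $\Delta=l(x)-l(p)\ge\|G\|^2$. The second condition in (2.2) gives $D\ge\frac12d^THd\ge\frac12\alpha\|d\|^2$.

Put $v:=G-e$. Then $(1-\nu)\|G\|\le\|v\|\le2\|G\|$ and $\hat x-e-p=d+v$. Monotonicity of $\partial l$ yields $(v+Hd)^T(v+d)\le0$, so

$$\|v\|^2+\alpha\|d\|^2\le h\|v\|\|d\|.$$

This proves both bounds on $\|d\|$. Inequality (2.6) follows from $\Delta-D=l(\hat x)-l(p)$ and

$$l(\hat x-e)-l(p)\le(e-Hd)^T(d+v)\le\|e\|\|d+v\|+\tfrac14v^THv.$$

If $\nu=0$, then $\hat x$ minimizes $q$, and

$$D\ge q(x)-q(\hat x)\ge q(x)-q(x-G/h)\ge\frac\Delta h-\frac{\|G\|^2}{2h}\ge\frac{\|G\|^2}{2h}.\qquad\square$$

The second lemma treats both line searches. Let $R(x,s):=f(x+s)-f(x)-\nabla f(x)^Ts$. Then $R(x,s)=o(\|s\|)$ uniformly for $x$ in a bounded set. Under Assumption 2.2, $|R(x,s)|\le L\|s\|^{1+\beta}$.

**Lemma 2.5.** *For $t\in(0,1]$, condition (2.3) holds if $R(x_k,td_k)\le(1-2\mu)tD_k$. For $s\in(0,1]$, condition (2.4) holds if $R(x_k,-sG_k)\le(1-\mu)s\Delta_k$. In particular, both line searches terminate. Under Assumption 2.2,*

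$$t_k\|d_k\|\gtrsim\min\big\{\|d_k\|,\,(D_k/\|d_k\|)^{1/\beta}\big\},\qquad s_k\Delta_k\gtrsim\min\big\{\Delta_k,\,\Delta_k^{(1+\beta)/(2\beta)}\big\}.\tag{2.7}$$

*Proof.* Convexity of $g_2$ gives $F(x_k+s)\le l_k(x_k+s)+R(x_k,s)$. Since $l_k$ is convex,

$$\begin{aligned}F(x_k+td_k)&\le F(x_k)-tD_k+R(x_k,td_k),\\ F(x_k-sG_k)&\le F(x_k)-s\Delta_k+R(x_k,-sG_k).\end{aligned}\tag{2.8}$$

Together with $\alpha_k\|d_k\|^2\le2D_k$, this proves the two sufficient conditions. They hold for small steps because $D_k,\Delta_k>0$ by (2.5).

If $t_k<1$, the step $t_k/\gamma$ was rejected, so $L(t_k\|d_k\|/\gamma)^\beta>(1-2\mu)D_k/\|d_k\|$. If $s_k<1$, then likewise

$$L(s_k/\gamma)^\beta>(1-\mu)\Delta_k/\|G_k\|^{1+\beta}\ge(1-\mu)\Delta_k^{(1-\beta)/2}.$$

These inequalities give (2.7). $\square$

The third lemma is a Łojasiewicz inequality that needs no modulus of continuity for $\nabla f$. We call the data *definable* if $f,g_1,g_2$ are definable in one o-minimal expansion of the real field. This covers semialgebraic data, the logistic loss, and the four penalties named in Section 1. We use the following facts from [4].

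- Sets described by first-order formulas in definable data are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function on $(0,\eta)$ is $C^1$ and monotone after $\eta$ is reduced.
- In a polynomially bounded structure, such as the semialgebraic one, a positive definable function is asymptotic to $C\tau^\theta$ as $\tau\downarrow0$, for some $C>0$ and $\theta\in\mathbb R$.

The proof adapts Kurdyka's curve argument [7]. The difference is that we measure the length of the curve $p-\zeta$, which is finite however irregular $\nabla f$ is.

**Lemma 2.6.** *Let the data be definable, $X$ a closed ball and $F^*\in\mathbb R$. There are $\eta>0$ and a positive nondecreasing function $\varphi$ on $(0,\eta)$, with $\varphi(\tau)\le\sqrt\tau$ and $\int_0^\eta d\tau/\varphi(\tau)<\infty$, such that for every selection $\xi$*

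$$\|G(x)\|\ge\varphi(W(x)-F^*)\quad\text{whenever }x\in X\cap\operatorname{dom}g_1\text{ and }0<W(x)-F^*<\eta.$$

*If the structure is polynomially bounded, one can take $\varphi(\tau)=C\tau^\theta$ with $\theta\in[1/2,1)$.*

*Proof.* Regard $\zeta,p,G,W$ as functions of the pair $(x,\xi)$, where $x\in X\cap\operatorname{dom}g_1$ and $\xi\in\partial g_2(x)$. They are definable, and $\zeta$ and $p$ are bounded. Let $Z_\tau$ be the set of pairs with $W=F^*+\tau$. If $Z_\tau$ is empty for all small $\tau>0$, take $\varphi(\tau)=\sqrt\tau$.

Otherwise $Z_\tau$ is nonempty for all small $\tau>0$. Put $m(\tau):=\inf_{Z_\tau}\|G\|$ and choose a definable curve $(x(\tau),\xi(\tau))\in Z_\tau$ on which $\|G\|\le m(\tau)+\tau$. On a small interval $(0,\eta)$, the functions $x,p,\zeta,g_1\circ p,g_2\circ x$ of $\tau$ are $C^1$, and the coordinates of $p-\zeta$ are monotone and bounded. Hence $\|p'-\zeta'\|$ is integrable.

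The function $\tau'\mapsto g_2(x(\tau'))-\xi(\tau)^Tx(\tau')$ is minimal at $\tau'=\tau$, so $(g_2\circ x)'=\xi^Tx'$. In the same way, $G-\zeta\in\partial g_1(p)$ gives $(g_1\circ p)'=(G-\zeta)^Tp'$. Differentiating $W=F^*+\tau$, we obtain

$$1=\zeta^Tx'-G^T\zeta'+\zeta^T(p'-x')+(G-\zeta)^Tp'=G^T(p'-\zeta').$$

Thus $1/(m(\tau)+\tau)\le\|p'-\zeta'\|$ is integrable. Near zero, either $m(\tau)\le\tau$ throughout or $m(\tau)>\tau$ throughout. Integrability excludes the first case, so $1/m$ is integrable near zero.

Set $\varphi(\tau):=\min\{m(\tau),\sqrt\tau\}$. This function is definable, positive and tends to zero, so it is nondecreasing near zero, and $1/\varphi$ is integrable there. In the polynomially bounded case, $\varphi$ is asymptotic to a multiple of $\tau^\theta$. Here $\theta\ge1/2$ because $\varphi\le\sqrt\tau$, and $\theta<1$ by integrability. A smaller multiple of $\tau^\theta$ then serves as $\varphi$. $\square$

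The last lemma is the classical length estimate; compare [1].

**Lemma 2.7.** *Let $\bar x$ be an accumulation point of a run. Let $\varphi$ be positive and nondecreasing near $0$ with $1/\varphi$ integrable, and let $\vartheta_k\ge0$ be summable. Suppose that*

$$\|x_{k+1}-x_k\|\le\vartheta_k+\delta_k/\varphi(\Phi_k)$$

*for all large $k$ with $\|x_k-\bar x\|\le1$. Then the run has finite length and converges to $\bar x$.*

*Proof.* We have $\delta_k/\varphi(\Phi_k)\le\int_{\Phi_{k+1}}^{\Phi_k}d\tau/\varphi(\tau)$. Choose a large $j$ with

$$\|x_j-\bar x\|+\sum_{k\ge j}\vartheta_k+\int_0^{\Phi_j}\frac{d\tau}{\varphi(\tau)}<1.$$

By induction, all later iterates lie within distance $1$ of $\bar x$, and the later steps have total length less than $1$. $\square$

We can now prove the two convergence theorems.

**Theorem 2.8.** *Let $\{x_k\}$ be generated by Algorithm 1 with $\|B_k\|\le M$ for all $k$.*

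*(i) The residuals $G_k$ tend to zero along every bounded subsequence, and every accumulation point is critical.*

*(ii) Under Assumption 2.2, for $\varepsilon\in(0,1]$, at most $C(F(x_0)-\inf F)\,\varepsilon^{-\chi}$ indices satisfy $\|G_k\|>\varepsilon$, where*

$$\chi:=\begin{cases}(1+\rho)(1+\beta)/\beta,&\nu>0,\\ (1+\rho/2)(1+\beta)/\beta,&\nu=0,\end{cases}\tag{2.9}$$

*and $C$ depends only on $L,\beta,M$ and the parameters. In particular, $G_k\to0$.*

*(iii) Let Assumption 2.2 hold and let the problem have exponent $\theta$. If $\nu>0$, let $g_1$ be Lipschitz on bounded subsets of its domain. If*

$$\rho<\min\Big\{\frac{\beta}{1+\beta},\ \frac1\theta-1,\ \varrho\Big\},\tag{2.10}$$

*then every run with an accumulation point has finite length and converges to a critical point.*

*Proof.* (i) Suppose that $\|G_k\|\ge\varepsilon>0$ along an infinite bounded subsequence. Along it, $G_k$ is bounded and $\alpha_k$ is bounded away from zero. By (2.5), $d_k$ is bounded, and $\|d_k\|$ and $D_k$ are bounded away from zero. Lemma 2.5 then bounds $t_k$ away from zero, and (2.3) does the same for $\delta_k$. This contradicts $\sum_k\delta_k<\infty$.

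If a subsequence converges to $\bar x$, we may assume that $\xi_k\to\bar\xi\in\partial g_2(\bar x)$ along it. In the limit, $\bar x=\operatorname{Prox}_{g_1}(\bar x-\nabla f(\bar x)+\bar\xi)$, so $\bar x$ is critical.

(ii) Let $\|G_k\|>\varepsilon$, so that $\alpha_k\gtrsim\varepsilon^\rho$ and $\|d_k\|\gtrsim\varepsilon$. Put $r_k:=D_k/\|d_k\|$. By (2.3) and (2.7),

$$\delta_k\gtrsim\min\big\{\alpha_k\|d_k\|^2,\ \alpha_k\|d_k\|r_k^{1/\beta}\big\}.$$

The first term is $\gtrsim\varepsilon^{2+\rho}\ge\varepsilon^\chi$. Since $r_k\ge\alpha_k\|d_k\|/2$, the second is $\gtrsim\varepsilon^{(1+\rho)(1+\beta)/\beta}$.

If $\nu=0$, we also have $D_k\gtrsim\varepsilon^2$, and therefore $r_k^2\ge\alpha_kD_k/2\gtrsim\varepsilon^{2+\rho}$. The second term then equals $\alpha_kD_kr_k^{1/\beta-1}\gtrsim\varepsilon^{(1+\rho/2)(1+\beta)/\beta}$. In both cases $\delta_k\gtrsim\varepsilon^\chi$, and summation proves the claim.

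(iii) Let $\bar x$ be an accumulation point, and consider large $k$ with $\|x_k-\bar x\|\le1$. By (ii), we may assume that $\|G_k\|\le1$, $\Phi_k\le1$ and $\alpha_k=c\|G_k\|^\rho$. Then (2.5) gives

$$\|G_k\|\lesssim\|d_k\|\lesssim\|G_k\|^{1-\rho}.\tag{2.11}$$

The points $\hat x_k$ and $\hat x_k-e_k$ lie in a bounded subset of $\operatorname{dom}g_1$, and $\zeta_k$ is bounded. Hence (2.6) gives $\Delta_k-D_k\lesssim\|e_k\|+\|G_k\|^2$. Put $\kappa:=\min\{1+\varrho,1/\theta\}\le2$. By (2.2) and Definition 2.2 at the level $F^*=\lim_jF(x_j)$, there is a constant $C_1$ with

$$\Phi_k=\Delta_k+W(x_k)-F^*\le D_k+C_1\|G_k\|^\kappa.\tag{2.12}$$

We now bound $S_k:=\delta_k/\|x_{k+1}-x_k\|$ from below. By (2.3), $S_k\ge\mu\alpha_k\|d_k\|$.

*Case 1: $D_k<\Phi_k/2$.* By (2.11) and (2.12), $S_k\gtrsim\|G_k\|^{1+\rho}\gtrsim\Phi_k^{(1+\rho)/\kappa}$.

*Case 2: $D_k\ge\Phi_k/2$ and $L\|d_k\|^{1+\beta}>(1-2\mu)D_k$.* By (2.11), $\alpha_k\gtrsim\|d_k\|^{\rho/(1-\rho)}$. Hence $S_k\gtrsim\|d_k\|^{1/(1-\rho)}\gtrsim\Phi_k^{1/((1+\beta)(1-\rho))}$.

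*Case 3: $D_k\ge\Phi_k/2$ and $L\|d_k\|^{1+\beta}\le(1-2\mu)D_k$.* By Lemma 2.5 and (2.8), $t_k=1$ and $\delta_k\ge2\mu D_k$. Hence $S_k\gtrsim D_k^{\beta/(1+\beta)}\gtrsim\Phi_k^{1/2}$.

In all cases $S_k\gtrsim\Phi_k^\omega$, where

$$\omega:=\max\Big\{\frac{1+\rho}\kappa,\ \frac1{(1+\beta)(1-\rho)}\Big\}>\frac12.$$

Condition (2.10) gives $\omega<1$. Lemma 2.7 applies with $\vartheta_k=0$ and $\varphi$ a multiple of $\tau^\omega$. The limit is critical by (i). $\square$

**Theorem 2.9.** *Let $\{x_k\}$ be generated by Algorithm 2 with any admissible parameters and any matrices $B_k\in\mathcal S^n_+$, bounded or not.*

*(i) The residuals $G_k$ tend to zero along every bounded subsequence, and every accumulation point is critical.*

*(ii) If the data are definable and the run has an accumulation point, then it has finite length and converges to a critical point.*

*(iii) Under Assumption 2.2, $O(\varepsilon^{-(1+\beta)/\beta})$ indices satisfy $\|G_k\|>\varepsilon$, for $\varepsilon\in(0,1]$.*

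*(iv) Under Assumption 2.2, if the problem has exponent $\theta$ and the run has an accumulation point, then the run has finite length. If $\beta=1$ and $\theta=1/2$, then $\Phi_k\to0$ Q-linearly. Otherwise $\Phi_k=O(k^{-\beta/(\theta(1+\beta)-\beta)})$.*

*Proof.* Since $\|G_k\|\le\sqrt{\Delta_k}$, both outcomes of Step 5 satisfy

$$\delta_k\ge\mu s_k\Delta_k,\qquad\|x_{k+1}-x_k\|\le\vartheta_k+\frac{\delta_k}{\mu\sqrt{\Delta_k}}.\tag{2.13}$$

(i) Along an infinite bounded subsequence with $\|G_k\|\ge\varepsilon$, the vectors $G_k$ are bounded and $\Delta_k\ge\varepsilon^2$. By Lemma 2.5, $s_k$ is bounded away from zero. Hence so is $\delta_k$, which is impossible. Criticality follows as in Theorem 2.8(i).

(ii) Apply Lemma 2.6 to the closed unit ball $X$ about an accumulation point, with $F^*=\lim_jF(x_j)$. Let $x_k\in X$ and $\Phi_k<\eta$. If $\Delta_k\ge\Phi_k/2$, then $\sqrt{\Delta_k}\ge\varphi(\Phi_k/2)$. Otherwise $\Phi_k/2<W(x_k)-F^*<\eta$, and again $\sqrt{\Delta_k}\ge\|G_k\|\ge\varphi(\Phi_k/2)$. By (2.13), Lemma 2.7 applies with the function $\mu\varphi(\cdot/2)$.

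(iii) If $\|G_k\|>\varepsilon$, then (2.5), (2.7) and (2.13) give $\delta_k\gtrsim\varepsilon^{(1+\beta)/\beta}$.

(iv) For large $k$ with $x_k$ within distance $1$ of the accumulation point, Definition 2.2 gives $\Phi_k\le\Delta_k+K\Delta_k^{1/(2\theta)}$. Hence $\Delta_k\gtrsim\Phi_k^{2\theta}$, and Lemma 2.7 gives finite length. For all large $k$, (2.7) and (2.13) now yield

$$\Phi_k-\Phi_{k+1}\gtrsim\Phi_k^\lambda,\qquad\lambda:=\theta(1+\beta)/\beta\ge1.$$

We have $\lambda=1$ exactly when $\beta=1$ and $\theta=1/2$, and then the convergence is Q-linear. If $\lambda>1$, convexity of $\tau\mapsto\tau^{1-\lambda}$ gives $\Phi_{k+1}^{1-\lambda}-\Phi_k^{1-\lambda}\gtrsim1$. Summation gives the stated rate. $\square$

The order in (iii) is the one known for gradient descent on smooth problems [16]. The linear rate in (iv) cannot be replaced by a superlinear one. For $f=x^2/2$, $g_1=0$, $g_2=x^2/4$, $B_k=1$ and exact solves, Algorithm 2 gives $x_{k+1}=x_k/2$.

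## 3 Worst-Case Examples

This section shows that the unit-step test of [18] must be changed and that parts (ii) and (iii) of Theorem 2.8 are sharp. As in [2], we prescribe the iterates and then fit the data to them. For $y^Td>0$, the matrix

$$B(y,d):=yy^T/(y^Td)$$

is positive semidefinite, maps $d$ to $y$, and has norm $\|y\|^2/(y^Td)$.

For $\tau>1$, let $\psi_\tau$ be the even convex function with $\psi_\tau(0)=0$ and $\psi_\tau'(z)=\min\{z^{\tau-1},1\}$ for $z\ge0$. Its derivative is $\beta$-Hölder on $\mathbb R$ whenever $\beta\le\min\{1,\tau-1\}$. We write $\mathbf e_z$ for the unit vector of a coordinate $z$.

### 3.1 Cycling of the original method

For $k\ge1$, Step 4 of [18, Algorithm 1] accepts $\hat x_k$ without a line search if two conditions hold. First, $F(\hat x_k)\le C$ for a fixed $C>F(x_0)$. Second, the norm of

$$\hat x_k-\operatorname{Prox}_{g_1}(\hat x_k-\nabla f(\hat x_k)+\xi_k)\tag{3.1}$$

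does not exceed a nonnegative threshold. The vector (3.1) contains the old subgradient $\xi_k$, but the proof of [18, Theorem 2.5] treats it as $G_{k+1}$.

**Example 3.1.** Let $\alpha:=\min\{\bar\alpha,c\}<1/2$, as in the experiments of [18]. In $\mathbb R^2$ put

$$x_k:=(\cos(k\pi/3),\sin(k\pi/3)),\qquad d_k:=x_{k+1}-x_k.$$

Then $\|d_k\|=1$ and $d_{k-1}^Td_k=1/2$, so $B_k:=B(d_{k-1}-\alpha d_k,\,d_k)$ is well defined. Let $g_1=0$ and $g_2=\frac12\|x\|^2$. Using cutoff functions, choose $f\in C^\infty$ equal to $\|x\|^2$ outside a ball, with

$$\nabla f(x_k)=x_{k-1},\qquad\nabla^2f(x_k)=B_k,\qquad f(x_0)=1,\qquad f(x_1)=\dots=f(x_5)=0.$$

All hypotheses of [18, Theorem 2.5] hold. We have $\xi_k=x_k$, $G_k=-d_{k-1}$, $\alpha_k=\alpha$ and $H_kd_k=d_{k-1}$. Hence $x_{k+1}$ solves the $k$th subproblem exactly.

At $k=0$ the line search accepts the unit step, since $F$ drops by $1$. For $k\ge1$, the vector (3.1) equals $\nabla f(x_{k+1})-x_k=0$, and $F(x_{k+1})\le F(x_0)<C$. So Step 4 accepts $x_{k+1}$. The method runs around the hexagon forever with $\|G_k\|=1$, and none of the six points is critical.

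### 3.2 Sharpness of the complexity bounds

**Theorem 3.2.** *Fix $\beta\in(0,1]$ and the parameters of Algorithm 1. There are $L$ and $M$ with the following property. For every small $\varepsilon>0$, there are a problem satisfying Assumptions 2.1 and 2.2 and a run with $\|B_k\|\le M$ and $F(x_0)-\inf F\le3$ that needs $\gtrsim\varepsilon^{-\chi}$ iterations to reach $\|G_k\|\le\varepsilon$. Here $\chi$ is given by (2.9).*

*Proof.* Both cases use the same mechanism. The function $f$ contains a term $\psi_{1+\beta}(z)$. For a small $b>0$ and an integer $m\ge0$, put $a:=b^{1/\beta}$ and $\ell:=2a\gamma^{-m}$. We arrange that:

- $z_k=(-1)^ka$, and the $z$-component of $d_k$ is $(-1)^{k+1}\ell$;
- the rest of $F$ is affine on $[x_k,\hat x_k]$ and drops by $(1-\gamma)b\ell$ along it;
- $\alpha_k\|d_k\|^2\le(1-\gamma)b\ell/2$.

A trial step $t>\gamma^m$ has $t\ell\ge2a/\gamma$. By convexity,

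$$\psi_{1+\beta}(t\ell-a)-\psi_{1+\beta}(a)\ge b(t\ell-2a)\ge(1-\gamma)bt\ell,$$

so such a step is rejected. The step $t=\gamma^m$ sends $z_k$ to $-z_k$, satisfies (2.3), and lowers $F$ by less than $2ab$. If this pattern lasts until $F$ has dropped by $1$, it takes at least $\frac12b^{-(1+\beta)/\beta}$ iterations.

*The case $\nu=0$.* Let $g_1=g_2=0$, $f(z,v)=\psi_{1+\beta}(z)+\varepsilon\psi_2(v)$, $v_0=2/\varepsilon$ and $b=\varepsilon^{1+\rho/2}$. While $v_k\ge1/\varepsilon$, we have $\|G_k\|=(\varepsilon^2+b^2)^{1/2}$, and $\alpha_k$ is a constant $\alpha\in[c\varepsilon^\rho,2c\varepsilon^\rho]$.

Take the largest $m$ with $\alpha\ell\le(1-\gamma)b/4$. It is nonnegative for small $\varepsilon$, because $a\le b$. Then $b\ell$ has exact order $\varepsilon^2$. Let the $v$-component of $d_k$ be $-(1-\gamma)b\ell/\varepsilon$. Since $\|d_k\|^2\le2\ell^2$, the three requirements hold.

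For $y:=-\nabla f(x_k)-\alpha d_k$ we have $y^Td_k\ge b\ell/2$ and $\|y\|\le3\varepsilon$. Hence $B_k:=B(y,d_k)$ is bounded independently of $\varepsilon$, and $\hat x_k$ solves the subproblem exactly.

*The case $\nu>0$.* Use the variables $(z,v,v',u)$ and a number $N$ that is large relative to $\varepsilon$. Let $f=\psi_{1+\beta}(z)$ and $g_2=\varepsilon|v-Nv'|$. Let $g_1$ be $Nu$ plus the indicator function of

$$\{|v|\le\varepsilon,\ |v'|\le\varepsilon/N,\ 0\le u\le2/N\}.$$

Start at $(a,0,0,2/N)$. Put $b:=24c\,\varepsilon^{1+\rho}/(\gamma(1-\gamma))$ and choose $m$ with $\gamma\varepsilon<\ell\le\varepsilon$.

The iterates will stay in the hyperplane $v=Nv'$. Let $\sigma_k=-1$ if $v_k>0$ and $\sigma_k=1$ otherwise, and select $\xi_k=\sigma_k\varepsilon(\mathbf e_v-N\mathbf e_{v'})$. The $v$- and $z$-components of $G_k$ have sizes $\varepsilon$ and $b$, and the other two are at most $2/N$. Thus $\varepsilon<\|G_k\|\le2\varepsilon$. While $u_k\ge1/N$, set

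$$\hat v_k=N\hat v_k'=\sigma_k\varepsilon,\qquad\hat u_k=u_k-(1-\gamma)b\ell/N,\qquad B_k=(b/\ell-\alpha_k)\mathbf e_z\mathbf e_z^T.$$

Then $\|d_k\|^2\le6\varepsilon^2$ and $\alpha_k\le2c\varepsilon^\rho$. So the three requirements hold, and $0\preceq B_k\preceq I$ for small $\varepsilon$.

The $z$- and $v$-components of $e_k$ vanish, so $\|e_k\|\le4/N\le\nu\varepsilon^{1+\varrho}$ for large $N$. Also $D_k\ge b\ell$ and $d_k^TH_kd_k\le\frac32b\ell$, so $q_k(\hat x_k)\le q_k(x_k)$. Hence (2.2) holds.

In both cases $b^{-(1+\beta)/\beta}\gtrsim\varepsilon^{-\chi}$. $\square$

### 3.3 Sharpness of the convergence threshold

**Theorem 3.3.** *Fix $\beta\in(0,1]$, $\theta\in[1/2,1)$ and parameters of Algorithm 1 that violate (2.10). There is a problem with convex $f$, satisfying all other hypotheses of Theorem 2.8(iii), on which Algorithm 1 has a bounded nonconvergent run with $\|B_k\|\le8$.*

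*Proof.* In each problem below, $\min F=0$, the function $W$ is bounded on bounded sets, and $W\le2\|G\|^{1/\theta}$ wherever $\|G\|<1$. These facts imply exponent $\theta$.

Each problem also has a coordinate $w$ on which the data do not depend. We prescribe $|w_{k+1}-w_k|\le1$ with a divergent sum, and the signs are free. Letting $w_k$ sweep back and forth across $[0,1]$ gives a bounded nonconvergent run. For the divergence we use the fact that $\sum_k(u_k-u_{k+1})/u_k=\infty$ whenever a positive sequence $u_k$ decreases to zero.

*(a) Suppose that $\rho\ge1/\theta-1$.* Put $\tau:=1/(1-\theta)\ge2$. Let $g_1=g_2=0$ and $f(u,z,w)=\psi_\tau(u)+\psi_2(z)$. If $\|G\|<1$, then $W\le f\le\|G\|^{1/\theta}+\|G\|^2$, as required. For a small $u_0>0$ define

$$a_k:=u_k^{\tau-1},\qquad u_{k+1}:=u_k-12c\,a_k^{1+\rho},\qquad z_k:=(-1)^ka_k,\qquad|w_{k+1}-w_k|:=a_k,$$

and $d_k:=x_{k+1}-x_k$. Then $u_k\downarrow0$ and $a_k/2\le a_{k+1}\le a_k$. Moreover,

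$$a_k\le\|G_k\|\le\sqrt2\,a_k,\qquad\alpha_k\le2c\,a_k^\rho,\qquad\|d_k\|^2\le6a_k^2,\qquad\delta_k\ge6c\,a_k^{2+\rho},\tag{3.2}$$

where the last bound comes from $\delta_k\ge a_{k+1}(u_k-u_{k+1})$. Hence (2.3) holds with $t=1$.

For $y:=-\nabla f(x_k)-\alpha_kd_k$ we have $y^Td_k\ge a_k^2/2$ and $\|y\|\le2a_k$. So $B_k:=B(y,d_k)$ has norm at most $8$, and $x_{k+1}$ solves the subproblem exactly. Since $(\tau-1)\rho\ge1$, we have $(u_k-u_{k+1})/u_k\le12c\,a_k$. Therefore $\sum_ka_k=\infty$.

*(b) Suppose that $\rho\ge\varrho$.* Then $\nu>0$. Let $f=\psi_2(z)$, $g_1=|u|$ and $g_2=0$. If $\|G\|<1$, then $W\le\|G\|^2$. For a small $u_0>0$ define $a_k$ and $u_{k+1}$ by

$$u_k=\nu a_k^{1+\varrho},\qquad u_{k+1}:=u_k-6c\,a_k^{2+\rho},$$

and define $z_k,w_k,d_k$ as in (a). Again $u_k\downarrow0$ and (3.2) holds. Since $(u_k-u_{k+1})/u_k\le6c\,a_k/\nu$, we get $\sum_ka_k=\infty$.

Construct $B_k$ as in (a), with the $u$-component of $d_k$ replaced by zero. Then $H_k$ is block diagonal, and $x_{k+1}$ minimizes $q_k$ in the variables $(z,w)$. The change in $u$ also lowers $q_k$. Finally, $e_k=u_{k+1}\mathbf e_u$, so $\|e_k\|\le\nu a_k^{1+\varrho}\le\nu\|G_k\|^{1+\varrho}$. Thus (2.2) holds.

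*(c) Suppose that $\rho\ge\beta/(1+\beta)$.* Use the variables $(u^1,z^1,u^2,z^2,w)$ and put $P_j:=u^j+\psi_{1+\beta}(z^j)$. Let

$$f=P_1+P_2,\qquad g_2=\max\{P_1,P_2\},$$

and let $g_1$ be the indicator function of $\{u^1,u^2\ge0\}$. Then $F=\min\{P_1,P_2\}$ on its domain. Let $\xi$ be the gradient of a larger piece, so that $\zeta=\nabla P_j$ for a smaller piece $P_j$. If $\|G\|<1$, then $W\le\psi_{1+\beta}(z^j)\le|z^j|^{2\beta}\le\|G\|^2$.

For a constant $\lambda\ge1$ and small numbers $\ell_k>0$, put $E_k:=\ell_k^{1+\beta}/4$ and $b_k:=\lambda\ell_k^{1+\beta}$. Let $(j,i)=(1,2)$ for even $k$ and $(j,i)=(2,1)$ for odd $k$. Define $x_k$ by

$$(u^j,z^j)=(E_k,-b_k^{1/\beta}),\qquad(u^i,z^i)=(0,\ell_k),\qquad|w_{k+1}-w_k|=\ell_k.$$

Since $b_k^{1/\beta}=O(\ell_k^2)$, the piece $P_j$ is the smaller one at $x_k$. Hence $G_k=E_k\mathbf e_{u^j}-b_k\mathbf e_{z^j}$, and

$$\alpha_k\ell_k/b_k\le2c\,\lambda^{\rho-1}\ell_k^{\,1-(1-\rho)(1+\beta)}.$$

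The exponent of $\ell_k$ is nonnegative, and it equals $1$ if $\rho=1$. Choosing first $\lambda$ large and then $\ell_0$ small, we ensure that $\alpha_k\ell_k\le b_k/16$ whenever $\ell_k\le\ell_0$.

Define $\ell_{k+1}$ by $E_{k+1}:=E_k-2\alpha_k\ell_k^2$. Then $(E_k-E_{k+1})/E_k\le\lambda\ell_k/2$. For small $\ell_0$ it follows that $\ell_k/2\le\ell_{k+1}<\ell_k$. The decrement is a positive continuous function of $E_k$, so $E_k\downarrow0$, and hence $\sum_k\ell_k=\infty$.

For $d_k:=x_{k+1}-x_k$ we have $\|d_k\|^2\le4\ell_k^2$. Therefore $\delta_k\ge2\alpha_k\ell_k^2\ge\mu\alpha_k\|d_k\|^2$, and (2.3) holds with $t=1$.

Let $\tilde d$ be $d_k$ with its $u^j$-component replaced by zero, and put $y:=b_k\mathbf e_{z^j}-\alpha_k\tilde d$. Then $y^T\tilde d\ge b_k\ell_k/4$ and $\|y\|\le2b_k$. So $B_k:=B(y,\tilde d)$ has norm at most $16b_k/\ell_k\le8$, and

$$\zeta_k+H_kd_k=(1-\alpha_kE_k)\mathbf e_{u^j}.$$

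The coefficient is positive, and $u^j=0$ at $x_{k+1}$. Thus $x_{k+1}$ solves the subproblem exactly. $\square$

**Remark 3.4.** Take $\tau=2$ in (a) and delete the variable $w$. For every $\rho\in(0,1]$, the resulting run satisfies $a_{k+1}=a_k-12c\,a_k^{1+\rho}$. Algorithm 1 therefore converges only sublinearly, although $F=\frac12\|x\|^2$ near the minimizer.

**Remark 3.5.** In (c), the exponent refers to the stated selection, and other subgradients at the kinks of $g_2$ can give a larger one. The term $\beta/(1+\beta)$ is thus sharp under Definition 2.2. We do not claim that it is sharp under the stronger KL hypothesis of Remark 2.3.

## 4 Conclusion

The global convergence theorem of [18] becomes true once the unit-step test is deleted, and criticality of accumulation points then needs only $f\in C^1$. Under the hypotheses of Theorem 2.8, the complexity exponents (2.9) and the threshold (2.10) are exact. The safeguard of Algorithm 2 removes the dependence on $\rho$ and on bounds for $B_k$, and makes every bounded run converge when the data are definable.

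The examples in Sections 3.2 and 3.3 use specially chosen matrices $B_k$, as the hypotheses of [18] allow. We have not determined the sharp exponents and threshold when $B_k$ is required to be the Hessian of $f$.
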